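# Optimal accuracy of few-parameter estimates for the number of non-negative integer matrices with given row and column sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast estimates of the number $\Omega$ of non-negative integer matrices with given margins, such as the effective columns estimate of Jerdee, Kirkley, and Newman, reduce the column sums to a few parameters. We determine how accurate this approach can be in the worst case. Consider large $n\times n$ matrices whose total $N$ is at least $n^{9/5}$ and at most polynomial in $n$. For $k\le n^{1/7}$, we show that every estimate that sees the column sums through only $k$ parameters makes, on some margins, a fractional error in $\log\Omega$ of order at least $k^{-3}$. The parameters may be chosen in any way, provided they have $\log_2N$ bits each or enter the estimate rationally with degree at most $N^2$. Conversely, we construct an estimate that keeps $k\log_2N$ bits of the column sums and has error $O(k^{-3}\log\Omega+(m+n)\log N)$ for all $m\times n$ margins. Its running time is linear in $m+n$, plus a polynomial in $k\log N$. The two bounds match on the class of margins with $\log\Omega\ge n^{8/5}$.

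## 1 Introduction

A contingency table is an $m\times n$ matrix of non-negative integers with specified row sums $\mathbf r=(r_1,\dots,r_m)$ and column sums $\mathbf c=(c_1,\dots,c_n)$, both adding up to $N$. The number $\Omega(\mathbf r,\mathbf c)$ of such tables is #P-hard to compute [1]. Applications such as the reduced mutual information [2] need only its logarithm, however, and for this a simple formula is often used.

Jerdee, Kirkley, and Newman [3] recently gave a particularly successful formula. They fix the column sums, let the matrix be uniformly random, and approximate the resulting distribution of row sums by a member of a one-parameter family. The parameter, a number of "effective columns," is fitted by matching second moments. Gail and Mantel [4] and Diaconis and Efron [5] had used the same strategy with other families, and the tests in [3] show that the choice of family matters a great deal. One may therefore ask how much more could be gained from a better family, a better fitting rule, or more parameters. In this paper we answer the question for the worst-case fractional error in $\log\Omega$, over a broad class of large square matrices.

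Earlier rigorous work is of three kinds. First, there are asymptotic formulas for restricted margins, including sparse ones [6, 7], uniform ones [8], and smooth ones [9]. Second, there are methods that apply to all margins, such as the maximum-entropy bounds of Barvinok [10] and of Brändén, Leake, and Pak [11], and the recently announced polynomial-time randomized approximation scheme [12]. These use the margins in full.

The third kind, which is closest to our work, consists of negative results. Barvinok [10] showed that the independence estimate of Good and Crook [13] can miss the leading term of $\log\Omega$. Lyu and Pak [14] showed that the same estimate fails to detect a second-order phase transition, studied in [15, 16], at which a few entries of the table become very large. These results concern a particular formula. We know of no earlier lower bound that covers all formulas with a given number of parameters. Ours exploits a transition of the same type, placed at a location that the row sums are free to choose.

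Our methods also draw on other fields. Andoni *et al.* [17] proved that summarizing points on a line, so as to evaluate any hinge loss within additive error $\epsilon$, takes space of order $\epsilon^{-1/2}$. We adapt their devices of hiding one bit at each of many locations and of grouping points by both width and number. We also use Warren's bound on sign patterns [18], in the manner of Goldberg and Jerrum [19], and an entropy bound of Birman and Solomyak [20].

## 2 Summary of results

Throughout, margins are positive integers, $N\ge2$, and $\log$ is the natural logarithm. As in [3], the *fractional error* of an estimate $\widehat\Omega$ is $|\log\widehat\Omega-\log\Omega|/\log\Omega$.

The effective columns estimate is $\Omega^{\rm EC}=|A(\mathbf c)|\Pr(\mathbf r|\alpha_{\mathbf c})$, where

$$
|A(\mathbf c)|=\prod_j\binom{c_j+m-1}{m-1},\qquad
\Pr(\mathbf r|\alpha)=\binom{N+m\alpha-1}{N}^{-1}\prod_i\binom{r_i+\alpha-1}{r_i},
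\tag{2.1}
$$

$$
\alpha_{\mathbf c}=\frac{N^2-N+(N^2-\sum_jc_j^2)/m}{\sum_jc_j^2-N}.
\tag{2.2}
$$

Given $m,n,N$, it depends on $\mathbf c$ through two numbers. More generally, we define a *summary estimate* to be a positive function of the form

$$
\widehat\Omega(\mathbf r,\mathbf c)=\Phi\bigl(\mathbf r,\,b(\mathbf c),\,\theta(\mathbf c)\bigr),
\tag{2.3}
$$

where $b(\mathbf c)$ is a string of $B$ bits and $\theta(\mathbf c)\in\mathbb R^p$. For each fixed $\mathbf r$ and $b$, we require $\Phi$ to be a ratio of polynomials in $\theta$ of degree at most $D$, with $D\ge1$. Some such requirement is needed, since one unrestricted real number could encode all of $\mathbf c$.

The maps $b$, $\theta$, and $\Phi$ may depend on $m,n,N$ and are otherwise arbitrary. In particular, they need not be efficiently computable, and $\Phi$ has full access to $\mathbf r$. We say that the estimate has *size $k$* if

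$$
B\le k\log_2N,\qquad p\le k,\qquad D\le N^2 .
$$

All six linear-time estimates compared in [3] are summary estimates of size 6 when $N\ge4$. Each is a prefactor depending on $\mathbf c$, multiplied by a function of $\mathbf r$ and the integers $\sum_jc_j^2$ and $\sum_jc_j^3$. The definition also covers Eq. (2.1) with any other rule for choosing $\alpha$ from $\mathbf c$. A weighted sum of $k<N$ distributions $\Pr(\mathbf r|\alpha)$, with weights and parameters fitted to $\mathbf c$ in any way, has size $2k$.

Our first result is a lower bound for all such estimates. Let $\mathcal M(n,N)$ be the set of $n\times n$ margins with total $N$ and $\log\Omega\ge n^{8/5}$.

**Theorem 1.** *Fix $\kappa\ge2$ and let $n$ be sufficiently large in terms of $\kappa$. Suppose that $n^{9/5}\le N\le n^\kappa$ and $n^{-1/2}\le\epsilon\le10^{-7}$. Then every summary estimate with fractional error at most $\epsilon$ throughout $\mathcal M(n,N)$ satisfies*

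$$
B+p\log_2(8eDn)\ \ge\ 10^{-3}\,\epsilon^{-1/3}\log_2n .
\tag{2.4}
$$

Second, we give an estimate that attains this bound up to a constant factor. Its guarantee holds for all margins and involves the additive term

$$
E=(m+n)\bigl(1+\log(N+1)\bigr).
\tag{2.5}
$$

**Theorem 2.** *For every $0<\epsilon\le\frac12$ there is a summary estimate with $p=0$ and $B=O(\epsilon^{-1/3}\log N)$ such that, for all $m\times n$ margins,*

$$
|\log\widehat\Omega-\log\Omega|\le\epsilon\log\Omega+2E .
\tag{2.6}
$$

*It can be evaluated deterministically in time $O(m+n)+\mathrm{poly}(\epsilon^{-1}\log N)$, where arithmetic, logarithms, and rounding of a single margin have unit cost.*

Together these determine the best possible accuracy.

**Corollary 3.** *Fix $\kappa\ge2$. For sufficiently large $n$, $n^{9/5}\le N\le n^\kappa$, and $1\le k\le n^{1/7}$, the optimal worst-case fractional error on $\mathcal M(n,N)$ of a summary estimate of size $k$ lies between $(4000\kappa k)^{-3}$ and $Ck^{-3}$, where $C$ is an absolute constant.*

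In particular, no summary estimate of bounded size gives the leading term of $\log\Omega$ on all of $\mathcal M(n,N)$. Over unrestricted margins, the fractional error of $\Omega^{\rm EC}$ itself is unbounded (Appendix B).

The exponent 3 has a simple origin. The entropy contributed by a column is a function of its sum whose second derivative can jump, at a point determined by the rows. Suppose a summary resolves the columns into $k$ groups, each of relative width $1/k$. The group containing the jump holds a fraction $1/k$ of the columns, and each of these carries an uncertainty of order $1/k^2$.

## 3 Maximum-entropy bounds

Both proofs pass through the maximum-entropy approximation. Let

$$
g(z)=(z+1)\log(z+1)-z\log z,\qquad g(0)=0 .
$$

This function is increasing and concave, and it satisfies

$$
g'(z)=\log(1+1/z),\qquad g''(z)=-\frac1{z(1+z)},\qquad |g''''(z)|\le\frac2{z^3},
\tag{3.1}
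$$

$$
g(z)\le1+\log(1+z),\qquad g(z)\le z\bigl(1+\log(1+1/z)\bigr).
\tag{3.2}
$$

Define

$$
G(\mathbf r,\mathbf c)=\max\Bigl\{\sum_{ij}g(z_{ij})\ \Big|\ z_{ij}\ge0,\ \sum_jz_{ij}\le r_i,\ \sum_iz_{ij}\le c_j\Bigr\}.
\tag{3.3}
$$

Requiring equality in the margin constraints gives the same value, since any feasible matrix can be increased entrywise to one with exactly the right margins. The number $e^G$ is the capacity of the generating function for contingency tables [15]. Theorem 1.1 of [11] therefore gives, for all margins,

$$
G(\mathbf r,\mathbf c)-E\le\log\Omega(\mathbf r,\mathbf c)\le G(\mathbf r,\mathbf c).
\tag{3.4}
$$

This is the only result about $\Omega$ that we take from the literature.

## 4 The lower bound

To prove Theorem 1 we store $M$ signs in the column sums, in such a way that each sign can be read off from an approximate value of $\log\Omega$ for suitable row sums. In this section $n$ is large and implied constants depend only on $\kappa$.

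### 4.1 The column sums

Let $K$ be the largest power of two with $110000\,K^3\epsilon\le1$. Then $4\le K\le n^{1/6}$ and $K\ge\epsilon^{-1/3}/96$. Put

$$
L=\lfloor\log_2n\rfloor,\qquad S=\lfloor L/8\rfloor,\qquad h=\frac1{16K},
$$

and for $s=1,\dots,S$ and $\ell=0,\dots,K-1$ put

$$
m_s=2^{\lceil2L/3\rceil}4^s,\qquad w_s=\frac{2^{L-s}}{8K},\qquad \tau_\ell=1+\frac\ell K+4h .
$$

For large $n$ we have $m_s\le n/2$. The numbers $m_sh$ and $w_s4^{-S}h$ are then powers of two greater than one, and hence integers. We call the pairs $\gamma=(s,\ell)$ *groups*. Their number $M=KS$ satisfies

$$
10^{-3}\epsilon^{-1/3}\log_2n\le M\le n .
\tag{4.1}
$$

Each group uses one of two lists of offsets,

$$
O_+=(-4,2,2,2,2,2,2,8),\qquad O_-=(-1,-1,-1,-1,5,5,5,5).
$$

For any function $f$,

$$
\sum_{d\in O_+}f(d)-\sum_{d\in O_-}f(d)=f(-4)-4f(-1)+6f(2)-4f(5)+f(8).
\tag{4.2}
$$

This is a fourth difference with step 3, so it vanishes for polynomials of degree at most three. It also vanishes for $f(d)=\min(d,0)$.

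Given signs $\sigma\in\{+,-\}^M$, we build a vector $\mathbf c^\sigma$ as follows. For each group $\gamma=(s,\ell)$ and each of the eight entries $d$ of $O_{\sigma_\gamma}$, take $w_s$ columns with sum $m_s(\tau_\ell+dh)$. These sums are integers in the interval

$$
\bigl[\,m_s(1+\ell/K),\ m_s(1+(\ell+1)/K)\,\bigr).
$$

The intervals of different groups are disjoint, so we may speak of one group lying below or above another.

Let $J$ be the set of columns constructed so far. It has $\sum_s2^{L-s}<n$ members. By Eq. (4.2) their total does not depend on $\sigma$, and it is at most

$$
\sum_s2^{L-s}\cdot2m_s=O(n^{43/24})=o(N).
$$

We add columns of sum 1 until there are $n-1$ columns, and then one *heavy column* that brings the total to $N$.

All the vectors $\mathbf c^\sigma$ have the same first three power sums, and so the same value of $\alpha_{\mathbf c}$.

### 4.2 The row sums

Fix a group $\gamma=(s,\ell)$ and write $\tau=\tau_\ell$. For $j\in J$ define

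$$
u_j=\min(c^\sigma_j/m_s,\ \tau),\qquad R=\sum_{j\in J}u_j .
$$

The value of $R$ does not depend on $\sigma$. This follows from Eq. (4.2), applied to a linear function for the groups below $\gamma$, to a constant for the groups above $\gamma$, and to $\min(d,0)$ for $\gamma$ itself. Moreover, $R$ is an integer, because each $u_j$ is a multiple of $4^{-S}h$ and the columns of a group $(s',\ell')$ come in sets of $w_{s'}$ equal ones.

Let $\mathbf r^\gamma$ consist of $m_s$ *light rows* of sum $R$, then $n-m_s-1$ rows of sum 1, and one *heavy row* that brings the total to $N$. The last sum is positive, since $m_sR\le\sum_{j\in J}c_j^\sigma=o(N)$.

**Lemma 4.** *Let $W(\sigma)=m_s\sum_{j\in J}g(u_j)$. Then*

$$
\log\Omega(\mathbf r^\gamma,\mathbf c^\sigma)=W(\sigma)+O(n\log n).
$$

*Proof.* By Eq. (3.4) it suffices to prove this with $G$ in place of $\log\Omega$. Setting $z_{ij}=u_j$ for light rows $i$ and columns $j\in J$, and zero elsewhere, gives a feasible matrix. Hence $G\ge W(\sigma)$.

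Now take any feasible matrix. By concavity, a row or column with sum at most $x$ contributes at most $ng(x/n)$ to the objective. By Eq. (3.2), the heavy row, the heavy column, and the rows and columns of sum 1 therefore contribute $O(n\log n)$ in all.

For $j\in J$, let $\bar z_j$ be the mean of $z_{ij}$ over the light rows. The remaining entries contribute at most $m_s\sum_{j\in J}g(\bar z_j)$, where $\bar z_j\le c_j^\sigma/m_s$ and $\sum_{j\in J}\bar z_j\le R$. We have

$$
g(\bar z_j)\le g(u_j)+g'(u_j)(\bar z_j-u_j)\le g(u_j)+g'(\tau)(\bar z_j-u_j).
$$

The second inequality holds because either $u_j=\tau$, or else $\bar z_j\le u_j$ and $g'(u_j)\ge g'(\tau)$. Summing over $j$ gives $\sum_{j\in J}g(\bar z_j)\le\sum_{j\in J}g(u_j)$. ∎

Thus the light rows fill each column of $J$ up to the level $\tau$, and the excess adds almost nothing to the entropy. This is the transition mentioned in the introduction.

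We also need the order of magnitude of $W$. There are $8Kw_s$ columns at scale $s$, each with $u_j\ge1$, so

$$
W\ge 8g(1)Km_sw_s\ge 2^{5L/3}.
$$

In the other direction, scales $s$ and above contain at most $16Kw_s$ columns, each with $g(u_j)\le g(2)<2$. For $q\ge1$, scale $s-q$ contains $8Kw_s2^q$ columns with $u_j<2\cdot4^{-q}$. Each of these has $g(u_j)\le2\cdot4^{-q}(1+q\log4)$ by Eq. (3.2). Hence

$$
W\le Km_sw_s\Bigl[32+16\sum_{q\ge1}2^{-q}(1+q\log4)\Bigr]\le93Km_sw_s .
$$

Lemma 4 now gives

$$
n^{8/5}\le\log\Omega(\mathbf r^\gamma,\mathbf c^\sigma)\le100Km_sw_s .
\tag{4.3}
$$

In particular, all our margins belong to $\mathcal M(n,N)$.

### 4.3 Reading off one sign

Since $W$ is a sum over groups, we can write

$$
W(\sigma)=T_\gamma+\tfrac12\sum_{\gamma'}\sigma_{\gamma'}\Delta_{\gamma'} .
$$

Here $T_\gamma$ does not depend on $\sigma$, and $\Delta_{\gamma'}$ is the contribution of group $\gamma'$ with the list $O_+$ minus its contribution with $O_-$. Put $U=m_sw_sh^2$. There are three cases.

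*Groups above $\gamma$.* Every $u_j$ equals $\tau$, so $\Delta_{\gamma'}=0$.

*The group $\gamma$.* By Eq. (4.2),

$$
\Delta_\gamma=m_sw_s\bigl[g(\tau-4h)-4g(\tau-h)+3g(\tau)\bigr].
$$

The combination in brackets is non-positive for a concave function, and it equals $12h^2$ for the function $z^2$. The three points lie in $[1,2]$, where $g(z)+z^2/12$ is concave by Eq. (3.1). Therefore $\Delta_\gamma\le-U$.

*Groups below $\gamma$.* Consider such a group at scale $s-q$, with $q\ge0$. Then $\Delta_{\gamma'}$ is $m_sw_s2^q$ times a fourth difference of $g$ with step $3h4^{-q}$, taken at points no smaller than $4^{-q}$. By Eq. (3.1),

$$
|\Delta_{\gamma'}|\le m_sw_s2^q\,(3h4^{-q})^4\cdot2\cdot4^{3q}=162\,h^2\,2^{-q}\,U .
$$

There are at most $K$ groups at each scale, so these terms add up to at most $324Kh^2U\le U/3$, where we have used $K\ge4$.

Combining the three cases, $\sigma_\gamma(T_\gamma-W(\sigma))\ge U/3$. Now $U\ge2^{5L/3}/(2048K^3)$, which is at least a constant times $n^{7/6}$. The error in Lemma 4 is therefore negligible. Using Eq. (4.3) and the definition of $K$, we obtain

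$$
\sigma_\gamma\bigl(T_\gamma-\log\Omega(\mathbf r^\gamma,\mathbf c^\sigma)\bigr)\ \ge\ \frac U4\ \ge\ \frac{\log\Omega(\mathbf r^\gamma,\mathbf c^\sigma)}{102400\,K^3}\ >\ \epsilon\log\Omega(\mathbf r^\gamma,\mathbf c^\sigma)
\tag{4.4}
$$

for every $\gamma$ and every $\sigma$.

### 4.4 Proof of Theorem 1

Suppose $\widehat\Omega$ has fractional error at most $\epsilon$ on $\mathcal M(n,N)$. By Eq. (4.4), the number $e^{T_\gamma}-\widehat\Omega(\mathbf r^\gamma,\mathbf c^\sigma)$ is nonzero and has sign $\sigma_\gamma$.

Fix a bit string $b$ and write $\Phi(\mathbf r^\gamma,b,\theta)=P_\gamma(\theta)/Q_\gamma(\theta)$. The $M$ polynomials

$$
Q_\gamma\,\bigl(e^{T_\gamma}Q_\gamma-P_\gamma\bigr)
$$

have degree at most $2D$. Whenever $b(\mathbf c^\sigma)=b$, their vector of signs at the point $\theta(\mathbf c^\sigma)$ is exactly $\sigma$.

Warren's theorem [18] states that $M$ real polynomials of degree at most $d$ in $p$ variables, with $1\le p\le M$, realize at most $(4edM/p)^p$ sign vectors in $\{+,-\}^M$. Each bit string thus accounts for at most $(8eDn)^p$ of the vectors $\sigma$. The same bound is trivial when $p=0$ or $p>M$. It follows that

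$$
2^M\le2^B(8eDn)^p,
$$

and Eq. (4.1) gives Eq. (2.4). ∎

## 5 An estimate that attains the bound

Like the estimate of [3], ours uses non-integer numbers of columns, but it allows effective columns of several different sizes.

### 5.1 Comparing margins

A *weighted margin* is a finite list $\nu=\{(w_j,y_j)\}$ of pairs of positive reals, to be read as "$w_j$ columns of sum $y_j$." For weighted margins $\mu=\{(v_i,x_i)\}$ and $\nu$, define

$$
G(\mu,\nu)=\max\Bigl\{\sum_{ij}v_iw_jg(z_{ij})\ \Big|\ z_{ij}\ge0,\ \sum_jw_jz_{ij}\le x_i,\ \sum_iv_iz_{ij}\le y_j\Bigr\}.
\tag{5.1}
$$

The two totals need not agree. The definition is symmetric in $\mu$ and $\nu$, and for unit weights it reduces to Eq. (3.3).

The dependence of $G$ on $\nu$ is controlled by a function of one variable,

$$
H_\nu(t)=\sum_jw_j\,\phi_t(y_j),\qquad \phi_t(y)=t^2-(t-y)_+^2,\qquad t>0,
\tag{5.2}
$$

where $x_+=\max(x,0)$.

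**Lemma 5.** *If $\lambda\ge1$ and $H_\nu(t)\le\lambda H_{\nu'}(t)$ for all $t>0$, then $G(\mu,\nu)\le\lambda G(\mu,\nu')$ for every $\mu$.*

*Proof.* The zero matrix satisfies the row constraints strictly, so Lagrange duality applies to them and gives

$$
G(\mu,\nu)=\inf_{\mathbf a}\Bigl[\sum_iv_ia_ix_i+\sum_jw_j\psi_{\mathbf a}(y_j)\Bigr],
\tag{5.3}
$$

$$
\psi_{\mathbf a}(y)=\max\Bigl\{\sum_iv_i\bigl(g(z_i)-a_iz_i\bigr)\ \Big|\ z_i\ge0,\ \sum_iv_iz_i\le y\Bigr\}.
$$

The infimum is over $a_i\ge0$, and by continuity we may restrict it to $a_i>0$.

Fix such an $\mathbf a$. For $\beta\ge0$ put $z_i(\beta)=1/(e^{a_i+\beta}-1)$. As $\beta$ grows, $\sum_iv_iz_i(\beta)$ decreases from a finite value $y^*$ to zero. For $0<y\le y^*$ the maximizer defining $\psi_{\mathbf a}(y)$ is $z_i(\beta)$, with $\beta$ chosen so that $\sum_iv_iz_i(\beta)=y$. On $(0,y^*)$ we then have

$$
\psi_{\mathbf a}'(y)=\beta,\qquad -\psi_{\mathbf a}''(y)=\frac1{\sum_iv_iz_i(1+z_i)} .
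$$

For $y\ge y^*$ the function $\psi_{\mathbf a}$ is constant, and its first derivative is continuous at $y^*$.

Each $z_i$ increases with $y$, so $-\psi_{\mathbf a}''$ is non-negative and non-increasing. We can therefore write $-\psi_{\mathbf a}''(y)=\rho((y,\infty))$ for a non-negative measure $\rho$ on $(0,y^*]$. Integrating twice, with $\psi_{\mathbf a}'(y^*)=0$ and $\psi_{\mathbf a}(0)=0$, gives

$$
\psi_{\mathbf a}(y)=\tfrac12\int\phi_t(y)\,d\rho(t).
$$

(This is an instance of Williamson's representation of multiply monotone functions [21].) Consequently

$$
\sum_jw_j\psi_{\mathbf a}(y_j)=\tfrac12\int H_\nu\,d\rho\le\tfrac\lambda2\int H_{\nu'}\,d\rho .
$$

The first sum in Eq. (5.3) is non-negative, so the lemma follows on taking the infimum. ∎

We will use three further properties of $H=H_\nu$, all immediate from Eq. (5.2).

1. Multiplying each $y_j$ by a factor in $[1,\lambda]$ multiplies $H(t)$ by a factor in $[1,\lambda]$.
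2. For $\lambda\ge1$ we have $\lambda H(t)\le H(\lambda t)\le\lambda^2H(t)$.
3. $H$ is continuously differentiable and piecewise quadratic, with $H''(t)=2\sum_{y_j>t}w_j\le2H(t)/t^2$ away from the points $y_j$.

### 5.2 Effective columns of several sizes

Lemma 5 leads to an explicit refinement of moment matching that has cubic accuracy. We describe it first, although it is not needed for Theorem 2.

Fix $0<\delta\le\frac12$ and sort the columns in decreasing order of their sums. Divide them into consecutive blocks, making each block as long as possible subject to two conditions:

- Its largest sum is at most $1+\delta$ times its smallest.
- If $P$ columns precede it, it contains at most $\max(1,\delta P)$ columns.

Consider a block of $n_0$ columns with smallest sum $y_0$, and let $d_j=c_j-y_0$. We replace the block by

$$
\alpha=\frac{(\sum_jd_j)^2}{\sum_jd_j^2}\quad\text{columns of sum}\quad y_0+\frac{\sum_jd_j^2}{\sum_jd_j},
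\tag{5.4}
$$

together with $n_0-\alpha\ge0$ columns of sum $y_0$. If all the $d_j$ vanish, we take $\alpha=0$. This preserves the number of columns, their total, and their sum of squares. The new sums lie within the range of the old ones.

**Proposition 6.** *The resulting weighted margin $\nu$ has $O(\delta^{-1}\log N)$ entries, and for all row sums $\mathbf r$,*

$$
|G(\mathbf r,\nu)-G(\mathbf r,\mathbf c)|\le\delta^3G(\mathbf r,\mathbf c).
$$

*Proof.* If the first condition ends a block, the leading sum falls by a factor of at least $1+\delta$. If the second ends it, $P$ grows by a factor of at least $1+\delta/2$. Since $n\le N$, there are $O(\delta^{-1}\log N)$ blocks.

Fix $t$. Unless $t$ lies strictly inside the range of a block, $\phi_t$ is a polynomial of degree at most two on that range, and the contribution of the block to $H$ is unchanged. At most one block is exceptional. It has at least two columns, so $n_0\le\delta P$. On its range we have $0\le(t-y)_+^2\le\delta^2t^2$, and hence

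$$
|H_\nu(t)-H_{\mathbf c}(t)|\le\delta^3Pt^2\le\delta^3H_{\mathbf c}(t).
$$

The last step holds because each of the $P$ preceding columns contributes $t^2$ to $H_{\mathbf c}(t)$. Now apply Lemma 5 in both directions. ∎

### 5.3 Proof of Theorem 2

To match Theorem 1 we must use $O(\epsilon^{-1/3}\log N)$ bits, rather than that many real numbers. We do this by encoding $H$ directly. The following is a special case of the entropy bound of Birman and Solomyak [20]. Appendix A gives a constructive proof.

**Lemma 7.** *Let $f:[0,1]\to[0,8]$ be continuously differentiable and piecewise quadratic, with $f''$ non-increasing and between 0 and 4. If $K$ is a power of two, then a function within $5K^{-3}$ of $f$ everywhere can be specified in $O(K)$ bits. Encoding and decoding take $\mathrm{poly}(K)$ arithmetic operations and evaluations of $f$.*

Choose a power of two $K=O(\epsilon^{-1/3})$ such that $\eta=K^{-3}$ is at most a sufficiently small absolute constant times $\epsilon$. Let $\Gamma=\{(1+\eta)^i: i=0,1,\dots\}$. Let $Y$ be the least element of $\Gamma$ that is at least $N$, and $Y'$ the least that is at least $2Y$. Then $Y'\le4Y\le8N$.

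*Rounding.* Round every row and column sum up to $\Gamma$ and collect equal values. This gives weighted margins $\mu_0$ and $\nu_0$ with $O(\eta^{-1}\log N)$ entries each. By property 1, the functions (5.2) change by a factor of at most $1+\eta$. Write $H=H_{\nu_0}$.

*Encoding.* For each power of two $t_0\le8N$, let $A(t_0)$ be the largest power of two not exceeding $H(t_0)$. We know $A(1)$, because $H(1)=n$. By property 2 the ratio $A(2t_0)/A(t_0)$ is 2 or 4, so it costs one bit. By properties 2 and 3, Lemma 7 applies to

$$
f(x)=H(t_0+t_0x)/A(t_0).
$$

Thus $O(K\log N)$ bits specify a function $\widetilde H$ with $|\widetilde H-H|\le5\eta H$ on $[1,8N]$. These bits form the summary.

*Decoding.* Find non-negative weights on the points of $\Gamma\cap[1,Y]$ such that the corresponding weighted margin $\nu$ satisfies

$$
|\widetilde H(t)-H_\nu(t)|\le5\eta H_\nu(t)\qquad\text{for all }t\in\Gamma\cap[1,Y'].
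$$

This is a linear program, and it is feasible because $\nu_0$ is a solution.

Any solution has $H_\nu=(1+O(\eta))H$ at these grid points, and hence on all of $[1,Y']$ by property 2. The same holds for $t\le1$, where both functions are proportional to $t^2$. On $[Y,\infty)$ both functions are affine. Extrapolating from $Y$ and $Y'$, and using $Y'-Y\ge Y$ and $H(Y')\le16H(Y)$, we find for $t\ge Y'$ that

$$
|H_\nu(t)-H(t)|\le O(\eta)\,\frac tY\,H(Y)\le O(\eta)H(t).
$$

So $H_\nu=(1+O(\eta))H_{\mathbf c}$ everywhere. Applying Lemma 5 to the columns and then to the rows gives

$$
|G(\mu_0,\nu)-G(\mathbf r,\mathbf c)|\le\epsilon\,G(\mathbf r,\mathbf c).
$$

*Evaluation.* Let $\log\widehat\Omega$ be the value of $G(\mu_0,\nu)$, computed to within an additive error of 1. By Eq. (3.4), and since $E\ge2$,

$$
|\log\widehat\Omega-\log\Omega|\le1+\epsilon(\log\Omega+E)+E\le\epsilon\log\Omega+2E .
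$$

Only the rounding step reads the original margins, and it reads each once. The linear program and the concave program (5.1) have rational data of total length $\mathrm{poly}(\eta^{-1}\log N)$. The ellipsoid method [22] solves them to the required accuracy in time polynomial in that length. ∎

### 5.4 Proof of Corollary 3

For large $n$ we have $8en<N$, so an estimate of size $k$ satisfies

$$
B+p\log_2(8eDn)<4k\log_2N\le4\kappa k\log_2n .
$$

The value $\epsilon=(4000\kappa k)^{-3}$ lies in the range covered by Theorem 1, and Eq. (2.4) fails for it. The worst-case error therefore exceeds this value.

For the upper bound, write the number of bits in Theorem 2 as at most $C_1\epsilon^{-1/3}\log_2N$, and take $\epsilon=(C_1/k)^3$. If this exceeds $\frac12$, the trivial estimate $\widehat\Omega=1$ has fractional error $1\le2C_1^3k^{-3}$. Otherwise Theorem 2 gives an estimate of size $k$ whose fractional error on $\mathcal M(n,N)$ is at most $\epsilon+2En^{-8/5}$. For large $n$ the second term is below $n^{-3/7}\le k^{-3}$. ∎

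## 6 Conclusions

We have shown that, on the class $\mathcal M(n,N)$ and in the ranges of Corollary 3, the best estimate that reduces the column sums to $k$ parameters has worst-case fractional error of order $k^{-3}$. The lower bound holds for every fitting rule, and for every family of trial distributions that fits the definition (2.3). By transposition, the same statements hold for estimates that summarize the rows.

The results have limits. The lower bound uses strongly uneven margins and its constant is very small, so it does not conflict with the good performance reported in [3] on random margins. It bounds information rather than running time, and it does not apply to methods that choose their statistics of $\mathbf c$ after examining $\mathbf r$. The guarantee of Theorem 2 is informative only when $\log\Omega$ is large compared with $(m+n)\log N$, and we have not tested that estimate numerically. We do not know whether the additive term can be removed with a summary of the same length.

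## Appendices

### A Proof of Lemma 7

Write $K=2^{\ell_0}$. Let $f_\ell$ be the function that, on each dyadic interval $I$ of length $2^{-\ell}$, is the quadratic agreeing with $f$ at the ends and midpoint of $I$. Let $V_I$ be the oscillation of $f''$ inside $I$. Since $f''$ is monotone, $\sum_IV_I\le4$ at each level.

By Taylor's theorem, $f$ is within $V_I|I|^2/8$ of some quadratic on $I$. Interpolation at three equally spaced points has norm $5/4$, so $|f-f_\ell|\le V_I4^{-\ell}$ on $I$. In particular,

$$
f=f_0+\sum_{\ell\ge0}(f_{\ell+1}-f_\ell).
$$

On each half of $I$, the difference $f_{\ell+1}-f_\ell$ is a parabolic arch that vanishes at both ends. Its signed height is the value of $f-f_\ell$ at the midpoint of that half. Level $\ell$ is thus described by $2^{\ell+1}$ heights, whose absolute values sum to at most $8\cdot4^{-\ell}$.

Round each height toward zero to a multiple of $\eta_\ell=K^{-3}2^{-|\ell-\ell_0|}$. This changes $f$ by at most $\sum_\ell\eta_\ell\le3K^{-3}$. Also round the three values defining $f_0$ to multiples of $K^{-3}$. This takes $O(1+\log K)$ bits and adds an error of at most $2K^{-3}$.

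In units of $\eta_\ell$, the rounded heights at level $\ell$ form an integer vector with $a=2^{\ell+1}$ entries and absolute sum at most $b=8\cdot4^{-\ell}/\eta_\ell$. For $q\ge0$,

$$
(a,b)=\begin{cases}(2K2^{-q},\ 8K8^{q})&\text{if }\ell=\ell_0-q,\\[2pt] (2K2^{q},\ 8K2^{-q})&\text{if }\ell=\ell_0+q.\end{cases}
$$

If $b<1$ the vector is zero, so levels beyond $2\ell_0+3$ can be omitted. Otherwise the number of possible vectors is at most

$$
2^{\min(a,b)}\binom{a+b}{a}\le\Bigl(4e\,\frac{\max(a,b)}{\min(a,b)}\Bigr)^{\min(a,b)}.
$$

The lexicographic rank of the vector therefore takes $O(K2^{-q}(q+1))$ bits. Summing over the levels gives $O(K)$ bits. Since $a$ and $b$ are polynomial in $K$ at all retained levels, the ranks can be computed and inverted in $\mathrm{poly}(K)$ time by dynamic programming. ∎

### B Margins on which the effective columns estimate fails

Take $m=n$ and $N=2n^2-n$, with

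$$
\mathbf r=(N-n+1,1,\dots,1),\qquad \mathbf c=(n^2,n,\dots,n).
$$

Each row of sum 1 can place its entry in any column, and the first row is then determined. Hence $\log\Omega=(n-1)\log n$.

On the other hand, Eq. (2.2) gives $\alpha_{\mathbf c}\to4$. For $1\le\alpha\le5$, both the product over rows and the normalizing binomial coefficient in $\Pr(\mathbf r|\alpha)$ lie between 1 and $(N+1)^{5n}$. Thus

$$
\log\Omega^{\rm EC}=\log|A(\mathbf c)|+O(n\log n)=n^2\log4+O(n\log n),
$$

and the fractional error is of order $n/\log n$. Lyu and Pak [14] observed a related failure of the independence estimate when there is one dominant row and one dominant column.
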